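\documentclass[a4paper]{article}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Cg}{C_{\mathrm{grad}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proximal point proof of the global super-linear convergence rates of regularized proximal quasi-Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global non-asymptotic super-linear rates that Wang, Fadili and Ochs established for their cubic and gradient regularized proximal SR1 methods. We observe that each step of either method is an exact proximal point step on the whole objective, whose metric is the matrix that the SR1 update subtracts. These metrics telescope, and one two-sided strong convexity inequality then gives both rates, $(C/N^{1/2})^{N/2}$ and $(\Cg/N^{1/4})^{N/2}$, with the original assumptions and constants and for every number of iterations $N$. The same proof shows that the exponent $N/2$ can be replaced by $N$. A short additional argument gives a rate $(M/N)^N$ for both methods.
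\end{abstract}

\section{Introduction}
Quasi-Newton methods replace the Hessian in Newton's method by a matrix assembled from gradient differences, and still converge super-linearly \cite{DM77}. Explicit rates are recent, and the first ones required a starting point near the solution \cite{RN21,RN22,Ye23}. Wang, Fadili and Ochs \cite{WFO24} removed this requirement for the symmetric rank-1 (SR1) update. They combined it with cubic or gradient regularization and proved global super-linear rates on strongly convex composite problems, with no line search. Their analysis passes through fifteen lemmas. It treats the descent of the objective and the progress of the matrices by separate arguments, each carried out in the quasi-Newton model. One may therefore ask:
\begin{center}
\emph{is there one elementary reason for both the descent and the super-linear rate?}
\end{center}

We show that there is: both algorithms are instances of the exact proximal point method. Let $\tilde G_k$ be the matrix used in the step from $x_k$ to $x_{k+1}$, and let $G_{k+1}$ be its SR1 update. The secant equation turns the optimality condition of the step into
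\begin{equation}\label{eq:ppa}
 x_{k+1}=\argmin_{x\in\R^n}\Big\{F(x)+\tfrac12(x-x_k)^\top D_k(x-x_k)\Big\},
 \qquad D_k\coloneqq\tilde G_k-G_{k+1}\succeq0\,,
\end{equation}
where $F$ is the objective itself. The algorithm knows $D_k$ only after taking the step, but this does not matter for the analysis. A proximal point method always descends, and it is fast when its metrics are small. Here they are small on average, because the updates cannot subtract more than the initial matrix plus what the regularization has added.

The resulting proof has two lemmas. Lemma~\ref{lem:ppa} concerns arbitrary proximal point sequences. It involves no Hessian, no quasi-Newton matrix and no splitting of $F$. Lemma~\ref{lem:reduction} verifies \eqref{eq:ppa}. Each main theorem of \cite{WFO24} then follows by adding up the regularization terms. Table~\ref{tab:proofs} shows which parts of the original proof are kept and which are replaced. Section~\ref{sec:sharp} and the appendix contain further results, on which the two main theorems do not depend.

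\begin{table}[htp]
\centering\small
\begin{tabular}{|p{3.1cm}||p{6.3cm}|p{3.8cm}|}
\hline
Task & Proof in \cite{WFO24} & This paper\\ \hline\hline
Descent of $F$ & Separate estimates of the two parts of $F$ through the model (Lemmas 4.6, 4.13) & Replaced by the left half of \eqref{eq:sandwich}\\ \hline
Linking the matrices to the rate & A measurement function $\nu$, norms weighted by $\tilde G_k^{\pm1}$, and descent inequalities for a potential (Lemmas 4.4, 4.9, 4.10, 4.15, 4.16) & Replaced by \eqref{eq:ppa} and the outer terms of \eqref{eq:sandwich}\\ \hline
Ordering the matrices & Induction (Lemmas 4.1--4.3, 4.5, 4.11) & Kept, to verify \eqref{eq:ppa}\\ \hline
Summation & Cauchy--Schwarz (Lemmas 4.7, 4.8, 4.14), telescoping traces, comparison of means & Kept\\ \hline
\end{tabular}
\caption{The two proofs side by side. Lemma numbers in the middle column refer to \cite{WFO24}.}
\label{tab:proofs}
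\end{table}

\section{Related Works}

\paragraph{Regularized Newton and SR1 methods.}
Cubic regularization was analyzed in \cite{NP06} and gradient regularization in \cite{Mis23,DN24}. The step length bound used for Algorithm~\ref{alg:grad} in Lemma~\ref{lem:reduction} goes back to the latter two papers. The algorithms studied here, and the statements of Theorems~\ref{thm:cubic}, \ref{thm:grad} and \ref{thm:variant}, are those of \cite{WFO24}. The closest later work is the sequel \cite{WFO25}, which replaces strong convexity by a Kurdyka--{\L}ojasiewicz inequality and keeps the potential and the function $\nu$. Its Lemma~5.7 uses Taylor estimates to bound the SR1 denominator by twice the decrease of $F$ plus a cubic term; the left half of \eqref{eq:sandwich} is a convex counterpart of that bound. Its Theorem~4.13 gives a rate of order $(C/N)^{N/2}$ for Algorithm~\ref{alg:variant} on smooth problems. \emph{Our contribution is the reduction \eqref{eq:ppa}, the proof built on it, and the exponent $N$.}

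\paragraph{Potential functions and quasi-Newton rates.}
Rodomanov and Nesterov \cite{RN21} enlarge the matrix before each update so that it dominates the Hessian, and they show that the update preserves this order. Ye et al.\ \cite{Ye23} apply this to the classical SR1 method. Telescoping a potential and comparing arithmetic and geometric means is the scheme of \cite{RN22,Ye23}, and the use of the plain trace is due to \cite{WFO24}. Global rates for BFGS methods are proved in \cite{JJM24,Rod24,YGL25}, and faster ones, using Hessian information, in \cite{KMT26}. \emph{We keep the order relation and the trace, and use them to bound the metrics of a proximal point sequence.}

\paragraph{Proximal point methods.}
Rockafellar \cite{Roc76} showed that the proximal point method is super-linear on strongly monotone problems when the proximal weights tend to zero. Semi-definite metrics are studied, for instance, in \cite{LRS26}. Zhou, Liang and Shen \cite{ZLS19} simplified the analysis of the proximal gradient method by viewing it as a Bregman proximal point method, and \cite{JJM23} designs a quasi-Newton method around inexact proximal steps. For smooth problems, it is classical that the new gradient of a secant method equals the change of the matrix applied to the step; see \cite{DM74,DM77} for the surrounding theory. \emph{We combine this identity with the viewpoint of \cite{ZLS19}, which is possible because the regularized SR1 update changes the matrix in one direction only.}

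\section{Problem Setup and Main Results}
We recall the problem and the algorithms of \cite{WFO24} and state the results. The proofs are in Section~\ref{sec:conv}.

\subsection{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm and its operator norm, $I$ for the identity matrix, $\tr$ for the trace and $\partial$ for the convex subdifferential. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. For a sequence $(x_k)$ we write
\[
 u_k\coloneqq x_{k+1}-x_k\,,\qquad r_k\coloneqq\norm{u_k}\,,\qquad r_{-1}\coloneqq0\,,\qquad \ell_N\coloneqq\sum_{k=0}^{N-1}r_k\,.
\]

\subsection{Problem set up}
The problem is to minimize $F\coloneqq g+f$ over $\R^n$ under the following standing assumption.
\begin{assum}\label{ass}
The function $g\colon\R^n\to\R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. The function $f\colon\R^n\to\R$ is $\mu$-strongly convex with $\mu>0$ and twice differentiable, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $L_H$-Lipschitz.
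\end{assum}
Then $F$ is bounded from below, $\partial F=\nabla f+\partial g$, and
\begin{equation}\label{eq:sc}
 F(y)\ge F(x)+\scal{s}{y-x}+\tfrac\mu2\norm{y-x}^2\qquad\text{for all } y\in\R^n,\ s\in\partial F(x)\,.
\end{equation}
We let $F'(x_0)$ be any element of $\partial F(x_0)$; if there is none, the bounds on $\norm{F'(x_N)}$ below are void. We set
\[
 C_0\coloneqq\sqrt{2(F(x_0)-\inf F)/\mu}\,.
\]

\subsection{Algorithms and main results}
For symmetric $A\preceq G$ and $u\in\R^n$, the SR1 update is
\[
 \mathrm{SR1}(A,G,u)\coloneqq
 \begin{cases}
 G\,,&\text{if }(G-A)u=0\,,\\[2pt]
 G-\dfrac{(G-A)uu^\top(G-A)}{u^\top(G-A)u}\,,&\text{otherwise}\,.
 \end{cases}
\]
Both algorithms apply it with $A=J_k\coloneqq\int_0^1\nabla^2f(x_k+\theta u_k)\,d\theta$. Only the product $J_ku_k=\nabla f(x_{k+1})-\nabla f(x_k)$ has to be evaluated. Once $x_{k+1}$ and $\tilde G_k$ are available, they compute
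\begin{equation}\label{eq:common}
 F'(x_{k+1})=\nabla f(x_{k+1})-\nabla f(x_k)-\tilde G_ku_k\,,\qquad
 G_{k+1}=\mathrm{SR1}(J_k,\tilde G_k,u_k)\,,
\end{equation}
and stop if $F'(x_{k+1})=0$. Below, $N\ge1$ is any index for which $x_N$ is generated.

\medskip
\textbf{Algorithm~\ref{alg:cubic}} regularizes the quasi-Newton model by a cubic term.
\begin{algorithm}[H]
\caption{Cubic SR1 PQN \cite{WFO24}}\label{alg:cubic}
Given $x_0$, set $G_0=LI$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $x_{k+1}=x_k+u_k$, where $u_k$ minimizes
\[
 u\mapsto g(x_k+u)+\scal{\nabla f(x_k)}{u}+\tfrac12u^\top(G_k+L_Hr_{k-1}I)u+\tfrac{L_H}{3}\norm{u}^3\,.
\]
\item Set $\tilde G_k=G_k+L_H(r_{k-1}+r_k)I$ and compute \eqref{eq:common}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg:cubic}; {\cite[Theorem 3.1]{WFO24}}]\label{thm:cubic}
For every $x_0$ and $N$, Algorithm~\ref{alg:cubic} satisfies
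\[
 \norm{F'(x_N)}\le\Big(\frac{C}{N^{1/2}}\Big)^{N/2}\norm{F'(x_0)}\,,\qquad C\coloneqq\frac{2nL_HC_0+nL}{\mu}\,.
\]
\end{theorem}
\begin{proof}Given in Section~\ref{sec:cubic}.\end{proof}

\textbf{Algorithm~\ref{alg:grad}} fixes the regularization before the step, using the current subgradient. It restarts when the trace becomes too large.
\begin{algorithm}[H]
\caption{Grad SR1 PQN \cite{WFO24}}\label{alg:grad}
Given $x_0$ and $\bar\kappa\ge L$, set $\tilde G_0=G_0=LI$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $x_{k+1}=x_k+u_k$, where $u_k$ minimizes $u\mapsto g(x_k+u)+\scal{\nabla f(x_k)}{u}+\tfrac12u^\top\tilde G_ku$.
\item Compute \eqref{eq:common} and $c_{k+1}=\sqrt{L_H\norm{F'(x_{k+1})}}+L_Hr_k$.
\item Set $\hat G_{k+1}=(1+c_{k+1}/\mu)\,G_{k+1}$.
\item Set $\tilde G_{k+1}=\hat G_{k+1}$ if $\tr\hat G_{k+1}\le n\bar\kappa$, and $\tilde G_{k+1}=LI$ otherwise (restart).
\end{enumerate}
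\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg:grad}; {\cite[Theorem 3.4]{WFO24}}]\label{thm:grad}
For every $x_0$ and $N$, Algorithm~\ref{alg:grad} satisfies
\[
 \norm{F'(x_N)}\le\Big(\frac{\Cg}{N^{1/4}}\Big)^{N/2}\norm{F'(x_0)}\,,\qquad \Cg\coloneqq\frac{n\bar\kappa\Theta+nL}{\mu}\,,
\]
where $\Theta\coloneqq\frac1\mu\big(L_HC_0+\sqrt{L_H(L+n\bar\kappa)C_0}\big)$.
\end{theorem}
\begin{proof}Given in Section~\ref{sec:grad}.\end{proof}

\begin{remark}\label{rem:double}
Our proofs give both theorems also with the exponent $N$ in place of $N/2$, with the same constants. This squares the factor, which improves the bound whenever the factor is below one.
\end{remark}

The base of the power can be improved as well.
\begin{theorem}[Sharper rates]\label{thm:sharp}
Let $K\coloneqq n\bar\kappa/\mu$ and define
\begin{align*}
 \bar\ell&\coloneqq C_0\sqrt{2L/\mu}+4L_HC_0^2/\mu\,, & M&\coloneqq(nL+2nL_H\bar\ell)/\mu &&\text{for Algorithm~\ref{alg:cubic}},\\
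 \bar\ell&\coloneqq C_0\sqrt{2n\bar\kappa/\mu}\,, & M&\coloneqq(2nL+K(K+2)L_H\bar\ell)/\mu &&\text{for Algorithm~\ref{alg:grad}}.
\end{align*}
For every $x_0$ with $\partial F(x_0)\ne\emptyset$ and every $N$,
\[
 \norm{F'(x_N)}\le\Big(\frac MN\Big)^{N}\norm{F'(x_0)}\,,\qquad
 F(x_N)-\inf F\le\Big(1+\frac NM\Big)^{-2N}\big(F(x_0)-\inf F\big)\,.
\]
\end{theorem}
\begin{proof}Given in Section~\ref{sec:sharp}.\end{proof}

\begin{remark}
For Algorithm~\ref{alg:cubic} with $L,L_H,\mu,C_0$ fixed, the factor $(M/N)^N$ drops below one after $O(n)$ iterations. The factor in Theorem~\ref{thm:cubic} needs $C^2$ iterations, which is of order $n^2$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}
The first lemma uses nothing about $F$ except \eqref{eq:sc}.

\begin{lemma}[Proximal point sequences]\label{lem:ppa}
Let $s_k\in\partial F(x_k)$ for $0\le k\le N$, and suppose that $s_{k+1}=-D_ku_k$ with $D_k\succeq0$ for $0\le k<N$. Put
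\[
 t_k\coloneqq\tr D_k\,,\qquad T_N\coloneqq\sum_{k=0}^{N-1}t_k\,,\qquad q_N\coloneqq\frac{T_N}{\mu N}\,.
\]
Then $\ell_N\le C_0N^{1/2}$ and $\norm{s_N}\le\min\{q_N^{N/2},\,q_N^{N}\}\norm{s_0}$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:sc}, applied at $x_{k+1}$ and at $x_k$, gives
\begin{equation}\label{eq:sandwich}
 u_k^\top D_ku_k+\tfrac\mu2r_k^2\;\le\;F(x_k)-F(x_{k+1})\;\le\;\norm{s_k}r_k-\tfrac\mu2r_k^2\,.
\end{equation}
Summing the left half yields $\sum_{k<N}r_k^2\le C_0^2$, so $\ell_N\le C_0N^{1/2}$ by Cauchy--Schwarz. Comparing the outer terms yields $r_k\le\norm{s_k}/\mu$ and $u_k^\top D_ku_k\le\norm{s_k}r_k\le\norm{s_k}^2/\mu$. The eigenvalues of $D_k$ lie in $[0,t_k]$, so
\begin{equation}\label{eq:res}
 \norm{s_{k+1}}^2\le t_k\,u_k^\top D_ku_k\le\frac{t_k}{\mu}\norm{s_k}^2
 \qquad\text{and}\qquad
 \norm{s_{k+1}}\le t_kr_k\le\frac{t_k}{\mu}\norm{s_k}\,.
\end{equation}
Iterate each of these bounds and use the arithmetic--geometric mean inequality $\prod_{k<N}(t_k/\mu)\le q_N^N$.
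\end{proof}

From now on, $(x_k)$ is generated by one of the algorithms, and
\[
 s_k\coloneqq F'(x_k)\,,\qquad D_k\coloneqq\tilde G_k-G_{k+1}\,.
\]
For $\theta\in[0,1]$, the points $x_k+\theta u_k$ and $x_{k-1}+\theta u_{k-1}$ are at most $r_{k-1}+r_k$ apart. Hence Assumption~\ref{ass} gives
\begin{equation}\label{eq:J}
 \mu I\preceq J_k\preceq LI\,,\qquad J_k\preceq J_{k-1}+L_H(r_{k-1}+r_k)I\quad(k\ge1)\,.
\end{equation}

\begin{lemma}[Both algorithms are proximal point methods]\label{lem:reduction}
Every iteration is well defined, and
\[
 J_k\preceq G_{k+1}\preceq\tilde G_k\,,\qquad s_{k+1}=-D_ku_k\in\partial F(x_{k+1})\,.
\]
\end{lemma}
\begin{proof}
We use induction on $k$. Since $G_0=LI$, and $G_k\succeq J_{k-1}$ for $k\ge1$, we have $G_k\succeq\mu I$. So the subproblem is strongly convex and has a unique solution. In both algorithms its optimality condition is
\begin{equation}\label{eq:opt}
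 -\nabla f(x_k)-\tilde G_ku_k\in\partial g(x_{k+1})\,.
\end{equation}
With $E\coloneqq\tilde G_k-J_k$, this and \eqref{eq:common} say that $s_{k+1}=-Eu_k\in\partial F(x_{k+1})$.

We claim that $E\succeq0$. For $k=0$ and after a restart, $\tilde G_k\succeq LI\succeq J_k$. Otherwise, by \eqref{eq:J} and $G_k\succeq J_{k-1}$, it suffices to have
\begin{equation}\label{eq:enough}
 \tilde G_k\succeq G_k+L_H(r_{k-1}+r_k)I\,.
\end{equation}
In Algorithm~\ref{alg:cubic} this holds by definition. In Algorithm~\ref{alg:grad} we have $\tilde G_k\succeq G_k+c_kI$, because $G_k\succeq\mu I$. Monotonicity of $\partial g$, applied to \eqref{eq:opt} and $s_k-\nabla f(x_k)\in\partial g(x_k)$, gives $u_k^\top\tilde G_ku_k\le-\scal{s_k}{u_k}$. Therefore
\[
 \sqrt{L_H\norm{s_k}}\;r_k^2\le c_kr_k^2\le u_k^\top\tilde G_ku_k\le\norm{s_k}r_k\,.
\]
The algorithm has not stopped, so $s_k\ne0$, and it follows that $L_Hr_k\le\sqrt{L_H\norm{s_k}}$. Thus $c_k\ge L_H(r_{k-1}+r_k)$, which gives \eqref{eq:enough}.

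If $Eu_k=0$, then $D_k=0$. Otherwise $u_k^\top Eu_k>0$ and $D_k=Eu_ku_k^\top E/(u_k^\top Eu_k)$. In both cases $D_ku_k=Eu_k$ and $0\preceq D_k\preceq E$, the last relation being the Cauchy--Schwarz inequality $(v^\top Eu_k)^2\le(v^\top Ev)(u_k^\top Eu_k)$. Since $E-D_k=G_{k+1}-J_k$, the induction is complete.
\end{proof}

Thus \eqref{eq:ppa} holds and Lemma~\ref{lem:ppa} applies. It remains to bound $T_N$. Telescoping, with $G_0=LI$ and $G_N\succeq0$, gives
\begin{equation}\label{eq:budget}
 T_N=\tr G_0-\tr G_N+\sum_{k=0}^{N-1}\tr(\tilde G_k-G_k)\le nL+\sum_{k=0}^{N-1}\tr(\tilde G_k-G_k)\,.
\end{equation}

\subsection{Convergence analysis of Algorithm~\ref{alg:cubic}}\label{sec:cubic}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cubic}}]
Here $\tr(\tilde G_k-G_k)=nL_H(r_{k-1}+r_k)$. By \eqref{eq:budget} and Lemma~\ref{lem:ppa},
\begin{equation}\label{eq:T1}
 T_N\le nL+2nL_H\ell_N\le nL+2nL_HC_0N^{1/2}\le\mu CN^{1/2}\,.
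\end{equation}
So $q_N\le C/N^{1/2}$, and Lemma~\ref{lem:ppa} gives the rate.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:grad}}\label{sec:grad}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:grad}}]
The restart rule ensures $t_k+\tr G_{k+1}=\tr\tilde G_k\le n\bar\kappa$, and both terms on the left are non-negative. In particular $T_N\le n\bar\kappa N$. By \eqref{eq:res}, $c_{k+1}\le L_Hr_k+\sqrt{L_Hr_kt_k}$. Cauchy--Schwarz and $\ell_N\le C_0N^{1/2}$ then give
\begin{equation}\label{eq:c}
 \sum_{k=1}^{N}c_k\le L_H\ell_N+\sqrt{L_H\ell_NT_N}\le\Big(L_HC_0+\sqrt{L_Hn\bar\kappa C_0}\Big)N^{3/4}\le\mu\Theta N^{3/4}\,.
\end{equation}
A restart only lowers the trace, since $nL\le n\bar\kappa$. Hence $\tr(\tilde G_k-G_k)\le\tr(\hat G_k-G_k)\le Kc_k$ for $k\ge1$, where $K=n\bar\kappa/\mu$. As $\tilde G_0=G_0$, \eqref{eq:budget} yields
\begin{equation}\label{eq:T2}
 T_N\le nL+K\sum_{k=1}^{N}c_k\,.
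\end{equation}
So $T_N\le nL+n\bar\kappa\Theta N^{3/4}$ and $q_N\le\Cg/N^{1/4}$. Lemma~\ref{lem:ppa} gives the rate.
\end{proof}

Both main theorems are now proved. So is Remark~\ref{rem:double}, since Lemma~\ref{lem:ppa} provides both exponents.

\subsection{Sharper rates}\label{sec:sharp}
We show that $\ell_N$, and with it $T_N$, stays bounded. The device of telescoping $\sqrt{F-\inf F}$ is familiar from {\L}ojasiewicz-type arguments, as in \cite{AB09}. Put
\[
 \tau_k\coloneqq t_k/\mu\,,\qquad R_k\coloneqq\sqrt{2(F(x_k)-\inf F)/\mu}\,,
\]
so that $R_0=C_0$. Minimizing \eqref{eq:sc} over $y$ shows that $\mu R_k\le\norm{s_k}$. Since $D_k$ has rank at most one and $0\preceq D_k\preceq\tilde G_k-\mu I$, we also have
\begin{equation}\label{eq:rank}
 t_k=\norm{D_k}\le\norm{\tilde G_k}-\mu\,.
\end{equation}

\begin{lemma}\label{lem:length}
We have $R_{k+1}\le\frac{\tau_k}{1+\tau_k}R_k$ and $\ell_N^2\le\frac{2C_0^2}{\mu}\max_{k<N}\norm{\tilde G_k}$.
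\end{lemma}
\begin{proof}
The left half of \eqref{eq:sandwich} reads $R_k^2-R_{k+1}^2\ge r_k^2+\frac2\mu u_k^\top D_ku_k$. Multiplying by $\tau_k^2$ and using the first inequality of each chain in \eqref{eq:res}, we obtain
\begin{equation}\label{eq:R}
 \tau_k^2(R_k^2-R_{k+1}^2)\ge(1+2\tau_k)\norm{s_{k+1}}^2/\mu^2\ge(1+2\tau_k)R_{k+1}^2\,.
\end{equation}
Hence $(1+\tau_k)R_{k+1}\le\tau_kR_k$, which is the first claim. Equivalently, $R_k+R_{k+1}\le(1+2\tau_k)(R_k-R_{k+1})$. With \eqref{eq:rank},
\[
 r_k^2\le R_k^2-R_{k+1}^2\le(1+2\tau_k)(R_k-R_{k+1})^2\le\tfrac2\mu\norm{\tilde G_k}\,(R_k-R_{k+1})^2\,.
\]
Take square roots and sum over $k<N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
In Algorithm~\ref{alg:cubic}, the relations $G_{j+1}\preceq\tilde G_j$ give $\norm{\tilde G_k}\le L+2L_H\ell_N$ for $k<N$. By Lemma~\ref{lem:length}, $\ell_N^2\le\frac{2C_0^2}{\mu}(L+2L_H\ell_N)$, which forces $\ell_N\le\bar\ell$. Then \eqref{eq:T1} gives $T_N\le\mu M$.

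In Algorithm~\ref{alg:grad}, $\norm{\tilde G_k}\le n\bar\kappa$, so Lemma~\ref{lem:length} gives $\ell_N\le\bar\ell$ directly. By \eqref{eq:T2} and the first inequality in \eqref{eq:c},
\[
 T_N\le nL+KL_H\bar\ell+K\sqrt{L_H\bar\ell\,T_N}\le nL+KL_H\bar\ell+\tfrac12K^2L_H\bar\ell+\tfrac12T_N\,,
\]
so again $T_N\le\mu M$.

In both cases $q_N\le M/N$, and Lemma~\ref{lem:ppa} gives the first bound. The function $\tau\mapsto\tau/(1+\tau)$ is concave and increasing on $[0,\infty)$, and $q_N$ is the mean of the $\tau_k$. The arithmetic--geometric mean inequality therefore yields
\begin{equation}\label{eq:prod}
 \prod_{k=0}^{N-1}\frac{\tau_k}{1+\tau_k}\le\Big(\frac{q_N}{1+q_N}\Big)^N\le\Big(1+\frac NM\Big)^{-N}.
\end{equation}
The second bound now follows from Lemma~\ref{lem:length}.
\end{proof}

\section{Conclusion}
We have shown that the regularized proximal SR1 methods of \cite{WFO24} are exact proximal point methods whose metrics are the decrements of the quasi-Newton matrix. Their global super-linear rates follow from strong convexity and a telescoping sum, and hold with twice the original exponent. The proofs of the two main theorems use the update only through the secant equation $G_{k+1}u_k=J_ku_k$ and the relation $J_k\preceq G_{k+1}\preceq\tilde G_k$. They therefore apply to any update, of any rank, that has these two properties whenever $J_k\preceq\tilde G_k$.

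\appendix
\section{The variant with additive gradient regularization}
\textbf{Algorithm~\ref{alg:variant}}, from the appendix of \cite{WFO24}, adds the regularization to the matrix instead of scaling it.
\begin{algorithm}[H]
\caption{Grad Reg SR1 PQN \cite{WFO24}}\label{alg:variant}
Run Algorithm~\ref{alg:grad} with Step 3 replaced by $\hat G_{k+1}=G_{k+1}+c_{k+1}I$.
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg:variant}; {\cite[Theorem A.1]{WFO24}}]\label{thm:variant}
For every $x_0$ and $N$, Algorithm~\ref{alg:variant} satisfies
\[
 \norm{F'(x_N)}\le\Big(\frac{C'}{N^{1/4}}\Big)^{N/2}\norm{F'(x_0)}\,,\qquad C'\coloneqq\frac{\Theta'+nL}{\mu}\,,
\]
where $\Theta'\coloneqq\mu\Theta=L_HC_0+\sqrt{L_H(L+n\bar\kappa)C_0}$.
\end{theorem}
\begin{proof}Given in Appendix~\ref{sec:variant}.\end{proof}

\begin{remark}
Adding $c_kI$ raises the trace by $nc_k$. So the argument of Section~\ref{sec:grad}, like the one indicated in \cite{WFO24}, gives this theorem with $n\Theta'$ in place of $\Theta'$. We obtain the constant as stated from the sharper estimates of Section~\ref{sec:sharp}.
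\end{remark}

\section{Convergence analysis of Algorithm~\ref{alg:variant}}\label{sec:variant}
The analysis of Algorithm~\ref{alg:grad} used its Step 3 only through $\hat G_k\succeq G_k+c_kI$ and $\tr(\hat G_k-G_k)\le Kc_k$. Both hold for Algorithm~\ref{alg:variant} with $K=n$. Hence Lemma~\ref{lem:reduction}, \eqref{eq:c}, \eqref{eq:T2} and all of Section~\ref{sec:sharp} remain valid, and so does Theorem~\ref{thm:sharp}, with
\[
 M=\frac1\mu\Big(2nL+n(n+2)L_HC_0\sqrt{2n\bar\kappa/\mu}\Big)\,.
\]

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:variant}}]
Write $\tau=\tau_{N-1}$. By \eqref{eq:R} and $(1+\tau)^2\le(1+2\tau)(1+\tau/2)$,
\[
 \norm{s_N}^2\le\frac{\tau^2}{1+2\tau}\,\mu^2R_{N-1}^2\le\Big(1+\frac\tau2\Big)\Big(\frac{\tau}{1+\tau}\Big)^2\mu^2R_{N-1}^2\,.
\]
Lemma~\ref{lem:length}, \eqref{eq:prod} and $\mu R_0\le\norm{s_0}$ turn this into
\begin{equation}\label{eq:last}
 \norm{s_N}^2\le\Big(1+\frac\tau2\Big)\Big(1+\frac NM\Big)^{-2N}\norm{s_0}^2\,.
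\end{equation}

Let $z\coloneqq C'/N^{1/4}$. We bound $\tau$ and $M$ in terms of $z$. Since $\norm{\tilde G_{k+1}}\le\max\{L,\norm{\tilde G_k}+c_{k+1}\}$, \eqref{eq:rank} and \eqref{eq:c} give $\mu\tau\le L+\Theta'N^{3/4}$, so $\tau\le Nz$. Next put $\alpha\coloneqq nL/\mu\ge n$ and $\gamma\coloneqq\sqrt{L_Hn\bar\kappa C_0}/\mu$, so that $\alpha+\gamma\le C'$. From $n(n+2)\le3\alpha^2$ and $n\bar\kappa/\mu\ge1$ we get
\[
 M\le2\alpha+3\sqrt2\,\alpha^2\gamma^2\le2(\alpha+\gamma)^4\le2Nz^4\,.
\]

The arithmetic--geometric mean inequality for $z/6,\,z/6,\,z/6,\,z^{-3}$ gives $z/2+z^{-3}\ge4\cdot216^{-1/4}>1$. Hence $z(1+N/M)^2\ge z+z^{-3}\ge1+z/2$, and
\[
 z^N\Big(1+\frac NM\Big)^{2N}\ge\Big(1+\frac z2\Big)^N\ge1+\frac{Nz}{2}\ge1+\frac\tau2\,.
\]
Together with \eqref{eq:last}, this gives $\norm{s_N}^2\le z^N\norm{s_0}^2$.
\end{proof}

\end{document}
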